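\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\qf}{\operatorname{qf}}
\newcommand{\be}{\mathbf e}
\newcommand{\Fr}{\mathrm F}

\title{Sharp index dependence and index-robust schemes for constrained high-index saddle dynamics on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the discretization error of sphere-constrained high-index saddle dynamics depends on the index $k$, on a finite time interval and for energies whose force and Hessian are bounded and Lipschitz on the sphere. Zhang, Zhang and Zheng proved an index-robust first-order estimate for an explicit scheme, in an averaged norm and with equal relaxation parameters of size $O(1/k)$. For the same scheme with fixed relaxation parameters and any step size $\tau$, we bound the error of the position and of every direction by $Q\min\{1,\tau\log(k+1)\}$, with $Q$ independent of the index and the dimension. For equal parameters, large $k$ and small $\tau$, quadratic energies attain this bound up to a constant. As a consequence, with equal parameters the averaged estimate is index-robust exactly when they are $O((\log k)^{-1/3})$, and the estimate for every direction is index-robust exactly when they are $O((\log k)^{-1/2})$. We then show that omitting the Lagrange multiplier terms from the scheme removes the logarithm. For energies with bounded derivatives up to order $p+2$, the same device gives schemes of any order $p$. Their error in the position and in every direction is $O(\tau^p)$ for small $\tau$, uniformly in the index and the dimension, with fixed relaxation parameters.
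\end{abstract}

\section{Introduction}
High-index saddle dynamics \cite{YinSISC} locates a saddle point of Morse index $k$ by evolving a position $x$ together with $k$ orthonormal directions $v_1,\dots,v_k$. Yin, Huang and Zhang \cite{YinHua} extended it to equality constraints. The unit sphere is the basic example, and it arises for instance in Bose--Einstein condensation. Both the dimension $d$ and the index $k$ can be large in such problems, so one would like to know whether a step size that resolves the dynamics for small $k$ still does so for large $k$.

Two kinds of convergence results are available. The first concerns the approach of the iterates to a saddle point; see \cite{Luo} and, with constraints, \cite{DuShi,HuGra}. The second, which is our subject, compares the numerical and exact trajectories on an interval $[0,T]$ as the step size $\tau$ tends to zero. First-order estimates were obtained in \cite{ZZZ1} without constraints, and in \cite{ZZZ,ZZZsemi,ZZZund} for explicit, semi-implicit and multiplier-free schemes on the sphere. Runge--Kutta schemes of second order and a two-step Adams scheme are analyzed in \cite{MiaoRK,MiaoAd}. To our knowledge, the only estimate in this line of work that is uniform in $k$ is that of Zhang, Zhang and Zheng \cite[Theorem 2]{ZZZ}. It states that for small $\tau$
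\begin{equation}\label{old}
\|x(t_n)-x_n\|+\frac1k\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q\tau
\qquad\text{if}\quad \alpha=\beta\le \frac{Q_0}{k},
\end{equation}
where $\alpha,\beta$ are the relaxation parameters and $Q$ does not depend on $k$. The restriction is severe. These parameters set the speed of the dynamics, so under \eqref{old} the position and each direction move by only $O(1/k)$ during the whole interval. For fixed parameters, \eqref{old} covers only times of order $1/k$.

We remove this restriction and find the true dependence on $k$. As in \cite{ZZZ}, we assume that the force and the Hessian are bounded and Lipschitz on the sphere. The constants below may depend on these bounds, on $T$ and on an upper bound for $\alpha$ and $\beta$, but not on $k$ or $d$.
\begin{itemize}
\item[(i)] For every $\tau>0$, the scheme of \cite{ZZZ} satisfies
\begin{equation}\label{new}
\|x(t_n)-x_n\|+\max_{1\le i\le k}\|v_i(t_n)-v_{i,n}\|\le Q\min\{1,\tau\log(k+1)\}.
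\end{equation}
Theorem \ref{thm:upper} gives a finer form that is explicit in the relaxation parameters and in time. It also allows $\alpha\ne\beta$, with the transport term of the model scaled so that the constraints are preserved.
\item[(ii)] For $\alpha=\beta$, large $k$, short times and at least two steps, this finer form is attained up to an absolute constant (Theorem \ref{thm:lower}). In particular, with fixed equal parameters the scheme does not converge uniformly in $k$. The estimate in \eqref{old} holds for all admissible energies if and only if $\alpha=\beta=O((\log k)^{-1/3})$. With the maximum in place of the average, the exponent is $-1/2$ (Corollary \ref{cor}).
\item[(iii)] For the multiplier-free scheme of \cite{YinHua,ZZZund}, the left-hand side of \eqref{new} is at most $Q\tau$ for $\tau\le\tau_0$. If the energy has bounded derivatives up to order $p+2$, every explicit Runge--Kutta method of order $p$ gives a scheme with the bound $Q\tau^p$ (Theorem \ref{thm:robust}). The threshold $\tau_0$ is also independent of $k$ and $d$.
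\end{itemize}

Our approach is to view the retraction, the vector transport and the orthonormalization as a single QR factorization, and to follow the nested subspaces spanned by $x,v_1,\dots,v_i$. The link between such flows and the QR factorization is classical in the computation of Lyapunov exponents \cite{DRV}, and a projector formulation of constrained saddle dynamics is developed in \cite{HuGra}. The logarithm comes from the norm of triangular truncation \cite{KP}, which plays a similar role in the perturbation theory of the Cholesky factorization \cite{EM}. The main work here is to show that this norm enters the global error only as a linear factor, and that it does survive through the many steps of the nonlinear scheme.

Section \ref{sec:model} recalls the dynamics and the scheme and writes them in matrix form. Section \ref{sec:aux} contains estimates for a single step. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:robust} treats index-robustness, and Section \ref{sec:end} gives some concluding remarks.

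\section{Discretization of constrained high-index saddle dynamics}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\Fr$ for the Frobenius norm. Coordinate vectors are denoted by $\be_i$. The letters $C,c$ stand for positive absolute constants, and $O(\omega)$ in a proof stands for a term of norm at most $C\omega$.

\subsection{Formulation of the dynamics}
Let $E$ be a $C^2$ function near the unit sphere $S^{d-1}$, and put $F=-\nabla E$ and $H=-\nabla^2E$. For $1\le k<d$ and $\alpha,\beta>0$ we consider
\begin{equation}\label{dyn}
\left\{
\begin{aligned}
\frac{dx}{dt}&=\alpha\Big(I-xx^\top-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\frac{dv_i}{dt}&=\beta\Big(I-xx^\top-v_iv_i^\top-2\sum_{j=1}^{i-1}v_jv_j^\top\Big)H(x)v_i+\alpha\,xv_i^\top F(x),\quad 1\le i\le k,
\end{aligned}\right.
\end{equation}
with $x(0),v_1(0),\dots,v_k(0)$ orthonormal. For $\alpha=\beta$, which is assumed in both theorems of \cite{ZZZ}, this is the system studied there. The last term carries the factor $\beta$ in \cite{ZZZ}. When $\alpha\neq\beta$, the factor $\alpha$ is the one that preserves $x^\top v_i=0$.

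\medskip\noindent\textbf{Assumption A.} There is $L>0$ such that for all $x,y\in S^{d-1}$
\[
\|F(x)\|,\ \|H(x)\|\le L,\qquad \|F(x)-F(y)\|,\ \|H(x)-H(y)\|\le L\|x-y\|.
\]
This is equivalent to the assumption of \cite{ZZZ}.
\medskip

By a \emph{frame} we mean a matrix $W=[w_0,\dots,w_{r-1}]$ with orthonormal columns. Let $P_i$ be the orthogonal projector onto the span of $w_0,\dots,w_i$. For a square matrix $a$ with strictly lower triangular part $a_{\rm low}$, put $\Lambda(a)=a_{\rm low}-a_{\rm low}^\top$. For $X$ of the same size as $W$ and $A\in\R^{d\times d}$, define
\[
\Pi_W(X)=(I-WW^\top)X+W\Lambda(W^\top X),\qquad G(W,A)=\Pi_W(AW).
\]
The columns of $G$ are
\begin{equation}\label{col}
G(W,A)\be_i=(I-P_i)Aw_i-\sum_{j<i}(w_i^\top Aw_j)w_j .
\end{equation}

Now take $V=[v_1,\dots,v_k]$ and $W=[x,V]$. For a unit vector $x$ and an orthogonal projector $P$ with $Px=x$, set
\begin{equation}\label{defA}
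\begin{aligned}
\mathcal A(x,P)&=\beta H(x)(I-xx^\top)+\alpha(I+2xx^\top-2P)F(x)x^\top,\\
g(x,P)&=\alpha(I+xx^\top-2P)F(x).
\end{aligned}
\end{equation}
For $A=\mathcal A(x,P_k)$ we have
\begin{equation}\label{Aw}
Ax=\alpha(I-2VV^\top)F(x),\qquad Av_i=\beta H(x)v_i,\qquad v_i^\top Ax=-\alpha v_i^\top F(x).
\end{equation}
Inserting these relations into \eqref{col} and using $H=H^\top$ shows that \eqref{dyn} is
\begin{equation}\label{dynW}
W'=G(W,A(t)),\qquad A(t)=\mathcal A(x(t),P_k(t)),
\end{equation}
with first column $x'=g(x,P_k)$. Since $W^\top G$ is skew-symmetric, this is a Lipschitz vector field on the compact manifold of frames. It therefore has a unique global solution on that manifold.

\subsection{Numerical scheme}
Let $t_n=n\tau$. One step of the scheme of \cite{ZZZ} has four parts:
\begin{itemize}
\item an explicit Euler step for \eqref{dyn}, which produces $\tilde x_n$ and $\tilde v_{i,n}$;
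\item the retraction $x_n=\tilde x_n/\|\tilde x_n\|$;
\item the transport $\hat v_{i,n}=(I-x_nx_n^\top)\tilde v_{i,n}$;
\item the Gram--Schmidt process applied to $\hat v_{1,n},\dots,\hat v_{k,n}$, which produces the $v_{i,n}$.
\end{itemize}
The last three parts together are the Gram--Schmidt process applied to $\tilde x_n,\tilde v_{1,n},\dots,\tilde v_{k,n}$. For a matrix $Y$ of full column rank, let $\qf(Y)$ be the frame in the factorization $Y=\qf(Y)R$, where $R$ is upper triangular with positive diagonal. The scheme then reads
\begin{equation}\label{scheme}
W_{n+1}=\Psi(W_n,A_n),\qquad \Psi(W,A):=\qf\big(W+\tau G(W,A)\big),
\end{equation}
where $W_0=W(0)$, $A_n=\mathcal A(x_n,P_{k,n})$, and $P_{i,n}$ are the projectors of $W_n$. It is defined for every $\tau>0$, because
\begin{equation}\label{gram}
(W+\tau G)^\top(W+\tau G)=I+\tau^2G^\top G .
\end{equation}
By \eqref{col}, the first $i+1$ columns of $G(W,A)$ and of $\Psi(W,A)$ are obtained by applying the same maps to the first $i+1$ columns of $W$.

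The errors are $e^x_n=x(t_n)-x_n$ and $e^{v_i}_n=v_i(t_n)-v_{i,n}$. We measure the errors of the directions by
\[
\|e_n^v\|_A=\frac1k\sum_{i=1}^k\|e_n^{v_i}\|\ \le\ 
\|e_n^v\|_{\rm rms}=\Big(\frac1k\sum_{i=1}^k\|e_n^{v_i}\|^2\Big)^{1/2}\ \le\ 
\|e_n^v\|_{\max}=\max_{1\le i\le k}\|e_n^{v_i}\|.
\]
The results are stated in terms of
\begin{equation}\label{param}
\gamma=L\max\{\alpha,\beta\},\quad h=\gamma\tau,\quad s_n=\gamma t_n,\quad
\ell_k=\lceil\log_2(k+1)\rceil,\quad \mu=\min\{1,h\ell_k\}.
\end{equation}

\section{Auxiliary estimates}\label{sec:aux}
The first two lemmas are known facts, which we prove in the form needed. The logarithmic bound goes back to \cite{KP}, and the identity used for $\Lambda(a)^2$ is the matrix form of Cotlar's identity for conjugate functions (cf.\ \cite{GK}). For perturbation bounds for the QR factorization see \cite{Sun}.

\begin{lemma}\label{lem:tri}
For $a\in\R^{r\times r}$,
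\[
\|\Lambda(a)\|_\Fr\le\sqrt2\|a\|_\Fr,\qquad
\|\Lambda(a)\|\le\lceil\log_2r\rceil\,\|a\|,\qquad
\|\Lambda(a)^2\|_\Fr\le9\sqrt r\,\|a\|^2 .
\]
For every frame $W$, $\|\Pi_W(X)\|_\Fr\le\sqrt2\|X\|_\Fr$ and $\|\Pi_W(X)\be_i\|\le\sqrt2\|X\|$.
\end{lemma}
\begin{proof}
The first bound is immediate. For the second, partition $a$ with diagonal blocks of sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$. Then
\[
\Lambda(a)=\begin{pmatrix}0&-a_{21}^\top\\a_{21}&0\end{pmatrix}
+\begin{pmatrix}\Lambda(a_{11})&0\\0&\Lambda(a_{22})\end{pmatrix}.
\]
The first term has norm at most $\|a\|$, and induction on $r$ gives the claim.

For the third bound, suppose first that $a$ is symmetric. Put $b=a_{\rm low}$, $a_0=b+b^\top$ and $K=b-b^\top$. Then $\|a_0\|\le2\|a\|$, $\|a_0\|_\Fr=\|K\|_\Fr\le\sqrt r\|a\|$, and
\[
K^2+a_0^2=2\big(b^2+(b^2)^\top\big),\qquad a_0K+Ka_0=2\big(b^2-(b^2)^\top\big).
\]
The two right-hand sides have the same Frobenius norm, since $b^2$ is strictly lower triangular. Hence $\|K^2\|_\Fr\le3\|a_0\|\|a_0\|_\Fr\le6\sqrt r\|a\|^2$. A general $a$ is the sum of a symmetric $a_+$ and a skew-symmetric $a_-$, both of norm at most $\|a\|$, and $\Lambda(a)=\Lambda(a_+)+a_-$. Expanding the square gives the constant $6+2+1$.

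Finally, the two terms of $\Pi_W(X)$ have orthogonal ranges, which gives the Frobenius bound. With $a=W^\top X$ we also have
\[
\|\Pi_W(X)\be_i\|^2=\|(I-WW^\top)X\be_i\|^2+\sum_{j>i}a_{ji}^2+\sum_{j<i}a_{ij}^2\le\|X\be_i\|^2+\|a^\top\be_i\|^2\le2\|X\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:qr}
Let $Y=UR$, $U=\qf(Y)$, be a $C^1$ path of matrices of full column rank. Then $U'=\Pi_U(Y'R^{-1})$. Consequently, if all matrices on the segment from $Y$ to $\bar Y$ have smallest singular value at least $\sigma>0$, then
\[
\|\qf(Y)-\qf(\bar Y)\|_\Fr\le\frac{\sqrt2}\sigma\|Y-\bar Y\|_\Fr,\qquad
\|(\qf(Y)-\qf(\bar Y))\be_i\|\le\frac{\sqrt2}\sigma\|Y-\bar Y\|.
\]
\end{lemma}
\begin{proof}
Put $X=Y'R^{-1}=U'+UR'R^{-1}$. Then $(I-UU^\top)U'=(I-UU^\top)X$. The matrix $U^\top U'$ is skew-symmetric and differs from $U^\top X$ by an upper triangular matrix, so it equals $\Lambda(U^\top X)$. This proves the formula. The bounds follow by integrating along the segment, using Lemma \ref{lem:tri} and $\|R^{-1}\|\le1/\sigma$.
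\end{proof}

The next lemma shows that the scheme is stable in the Frobenius norm, with no loss in the number of columns and no restriction on $\tau$.

\begin{lemma}\label{lem:step}
For all frames $W,\bar W\in\R^{d\times r}$, all $A,\bar A\in\R^{d\times d}$ and all $\tau>0$,
\begin{align}
\|\Psi(W,A)-\Psi(\bar W,\bar A)\|_\Fr&\le(1+12\tau\|A\|)\|W-\bar W\|_\Fr+5\tau\|(A-\bar A)\bar W\|_\Fr,\label{stab}\\
\|\Psi(W,A)-W-\tau G(W,A)\|_\Fr&\le10\sqrt r\,\tau^2\|A\|^2,\label{cons}\\
\|(\Psi(W,A)-W)\be_i\|&\le3\tau\|A\|.\label{incr}
\end{align}
\end{lemma}
\begin{proof}
Put $a=W^\top AW$, $B=(I-WW^\top)AW$ and $\widetilde W=W+\tau G(W,A)$. Then
\[
\widetilde W=[W,\,I]\,\Sigma,\qquad \Sigma=\begin{pmatrix}I+\tau\Lambda(a)\\ \tau B\end{pmatrix}.
\]
Since $W^\top B=0$, the matrices $\widetilde W$ and $\Sigma$ have the same Gram matrix, and hence the same triangular factor $R$. Thus $\Psi(W,A)=[W,I]\qf(\Sigma)$. Define $\bar a,\bar B,\bar\Sigma$ in the same way from $\bar W,\bar A$. On the segment from $\Sigma$ to $\bar\Sigma$ the upper block is the identity plus a skew-symmetric matrix, so all singular values are at least $1$.

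Write $\delta=\|W-\bar W\|_\Fr$ and $\zeta=\|(A-\bar A)\bar W\|_\Fr$. Lemma \ref{lem:qr} and $\|[\bar W,I]\|\le\sqrt2$ give
\[
\|\Psi(W,A)-\Psi(\bar W,\bar A)\|_\Fr\le\delta+2\|\Sigma-\bar\Sigma\|_\Fr
\le\delta+2\tau\big(\sqrt2\|a-\bar a\|_\Fr+\|B-\bar B\|_\Fr\big).
\]
From $\|AW-\bar A\bar W\|_\Fr\le\|A\|\delta+\zeta$ we get $\|a-\bar a\|_\Fr\le2\|A\|\delta+\zeta$ and $\|B-\bar B\|_\Fr\le3\|A\|\delta+\zeta$. This proves \eqref{stab}.

By \eqref{gram}, $\|R^{-1}\|\le1$, $R_{ii}\ge1$, and $R-R^{-\top}=\tau^2R^{-\top}G^\top G$. As $R^{-\top}$ is lower triangular with diagonal entries at most $1$, each entry of $R-I$ is bounded in modulus by the corresponding entry of $R-R^{-\top}$. Therefore
\[
\|\Psi(W,A)-\widetilde W\|_\Fr=\|R-I\|_\Fr\le\tau^2\|G^\top G\|_\Fr=\tau^2\|B^\top B-\Lambda(a)^2\|_\Fr,
\]
and Lemma \ref{lem:tri} gives \eqref{cons}. Finally,
\[
\|(\Psi(W,A)-\widetilde W)\be_i\|^2=1-2R_{ii}+\|\widetilde W\be_i\|^2\le\tau^2\|G\be_i\|^2 .
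\]
So the left-hand side of \eqref{incr} is at most $2\tau\|G\be_i\|\le2\sqrt2\,\tau\|A\|$.
\end{proof}

We also need the effect of one step on the subspace spanned by a frame. For a frame $W$ and a matrix $A$, put
\begin{equation}\label{XK}
P=WW^\top,\qquad X=(I-P)AP,\qquad K=W\Lambda(W^\top AW)W^\top .
\end{equation}
Then $G(W,A)=(X+K)W$. The skew-symmetric matrix $K$ rotates the frame within its span, and $X$ moves the span. Along a solution of $W'=G(W,A)$ the rotation cancels, and
\begin{equation}\label{Pdot}
P'=X+X^\top .
\end{equation}
In the scheme the cancellation is incomplete.

\begin{lemma}\label{lem:proj}
Let $\tau\|A\|\le1$, let $P_+$ be the orthogonal projector onto the range of $\Psi(W,A)$, and put $\Gamma=\tau X(I+\tau K)^{-1}$. Then $\|\Gamma\|\le\tau\|A\|$ and
\[
P_+=P+\Gamma+\Gamma^\top+O(\tau^2\|A\|^2),\qquad
\|\Gamma-\tau X\|\le\tau\|A\|\min\{1,\tau\|K\|\}.
\]
\end{lemma}
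\begin{proof}
Since $K$ is skew-symmetric, $\|(I+\tau K)^{-1}\|\le1$ and $\|\tau K(I+\tau K)^{-1}\|\le\min\{1,\tau\|K\|\}$. This gives the bounds for $\Gamma$ and $\Gamma-\tau X$. Since $K$ commutes with $P$, we have $\Gamma=(I-P)\Gamma P$. Moreover,
\[
W+\tau G=(I+\Gamma)(I+\tau K)W=(I+\Gamma)W\big(I+\tau\Lambda(W^\top AW)\big),
\]
and the last factor is invertible. So $P_+$ projects onto the range of $(I+\Gamma)W$, that is,
\[
P_+=(I+\Gamma)W\big(I+W^\top\Gamma^\top\Gamma W\big)^{-1}W^\top(I+\Gamma^\top)=P+\Gamma+\Gamma^\top+O(\|\Gamma\|^2).\qedhere
\]
\end{proof}

\section{Index-dependent error estimate}\label{sec:upper}
The matrix $K$ may have norm of order $\ell_k$. A Gronwall argument for the frame in the spectral norm would place this factor in the exponent. We work first with the projectors, whose equation \eqref{Pdot} does not contain $K$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under Assumption A, the scheme \eqref{scheme} satisfies
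\begin{align}
\|e^v_n\|_{\max}&\le C\mu s_n\,e^{Cs_n},\label{upmax}\\
\|e^x_n\|+\|e^v_n\|_{\rm rms}&\le C\big(hs_n+\mu s_n^2\big)e^{Cs_n}\label{upx}
\end{align}
for all $1\le k<d$, all $\alpha,\beta,\tau>0$ and all $n\ge1$. Here $h$, $s_n$ and $\mu$ are given by \eqref{param}.
\end{theorem}
\begin{proof}
After rescaling the energy and the time we may assume $L=\max\{\alpha,\beta\}=1$, so that $h=\tau$ and $s_n=t_n$. Every error vector has norm at most $2$, so the claims are trivial for $\tau>1/18$. Let $\tau\le1/18$ and note that $\tau\le\mu$. By \eqref{defA}, $\|\mathcal A\|\le2$, $\|g\|\le1$, and
\begin{equation}\label{lip}
\|\mathcal A(x,P)-\mathcal A(\bar x,\bar P)\|+\|g(x,P)-g(\bar x,\bar P)\|\le C\big(\|x-\bar x\|+\|P-\bar P\|\big).
\end{equation}

\emph{Step 1: the position and the subspaces.} Put
\[
D_n=\|e^x_n\|+\max_{0\le i\le k}\|P_i(t_n)-P_{i,n}\|.
\]
Let $X_i(t)$ and $X_{i,n}$ be the matrices $X$ of \eqref{XK} for the first $i+1$ columns of $W(t)$ and of $W_n$, formed with $A(t)$ and $A_n$. Write $g(t)=g(x(t),P_k(t))$ and $g_n=g(x_n,P_{k,n})$. By \eqref{Pdot}, $x(t)$ and all $P_i(t)$ are Lipschitz in $t$ with an absolute constant. By \eqref{lip}, so are $A(t)$, $g(t)$ and $X_i(t)$. Hence
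\begin{equation}\label{taylor}
\begin{aligned}
x(t_{n+1})&=x(t_n)+\tau g(t_n)+O(\tau^2),\\
P_i(t_{n+1})&=P_i(t_n)+\tau\big(X_i(t_n)+X_i(t_n)^\top\big)+O(\tau^2).
\end{aligned}
\end{equation}
For the scheme, $g_n\perp x_n$ gives
\begin{equation}\label{xstep}
x_{n+1}=(1+\tau^2\|g_n\|^2)^{-1/2}(x_n+\tau g_n)=x_n+\tau g_n+O(\tau^2).
\end{equation}
Apply Lemma \ref{lem:proj} to the first $i+1$ columns of $W_n$, for which $\|K\|\le2\ell_k$ by Lemma \ref{lem:tri}. This gives
\[
P_{i,n+1}=P_{i,n}+\tau\big(X_{i,n}+X_{i,n}^\top\big)+O(\tau\mu).
\]
By \eqref{lip}, $\|g(t_n)-g_n\|+\|X_i(t_n)-X_{i,n}\|\le CD_n$. Subtraction gives $D_{n+1}\le(1+C\tau)D_n+C\tau\mu$. As $D_0=0$,
\begin{equation}\label{Dn}
D_n\le\delta_n:=C\mu t_ne^{Ct_n}.
\end{equation}
The equations for the position alone give $\|e^x_{n+1}\|\le\|e^x_n\|+C\tau\delta_n+C\tau^2$. Hence $\|e^x_n\|\le C(\tau t_n+t_n\delta_n)$, which is the first part of \eqref{upx}.

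\emph{Step 2: each direction.} Fix $i\ge1$ and put $\varepsilon_n=\|e^{v_i}_n\|$. Since $v_iv_i^\top=P_i-P_{i-1}$,
\[
\varepsilon_n\big(1-\varepsilon_n^2/4\big)^{1/2}=\|v_i(t_n)v_i(t_n)^\top-v_{i,n}v_{i,n}^\top\|\le2\delta_n .
\]
Thus $\varepsilon_n\le1$ implies $\varepsilon_n\le3\delta_n$. By \eqref{incr} and $\|v_i'\|\le2\sqrt2$, we also have $\varepsilon_{n+1}\le\varepsilon_n+9\tau\le\varepsilon_n+1/2$. The sequence $\delta_n$ is increasing, so induction gives $\varepsilon_n\le3\delta_n\le1/2$ as long as $\delta_n\le1/6$. If $\delta_n>1/6$, then $\varepsilon_n\le2\le12\delta_n$. This proves \eqref{upmax}.

\emph{Step 3: the mean square error.} Let $r=k+1$. Along the exact solution write $W'=B+W\Lambda(a)$, with $a=W^\top AW$ and $B=(I-P_k)AW$. For almost every $t$,
\[
W''=B'+B\Lambda(a)+W\Lambda(a)^2+W\Lambda(a').
\]
We have $\|A'\|+\|P_k'\|\le C$ and $\|W\|_\Fr+\|W'\|_\Fr\le C\sqrt r$, so $\|B'\|_\Fr+\|a'\|_\Fr\le C\sqrt r$. Lemma \ref{lem:tri} then gives $\|W''\|_\Fr\le C\sqrt r$. Together with \eqref{cons}, this yields
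\[
\|W(t_{n+1})-\Psi(W(t_n),A(t_n))\|_\Fr\le C\sqrt r\,\tau^2.
\]
Also $\|(A(t_n)-A_n)W_n\|_\Fr\le C\sqrt r\,\delta_n$. By \eqref{stab}, the quantity $\rho_n=r^{-1/2}\|W(t_n)-W_n\|_\Fr$ satisfies
\[
\rho_{n+1}\le(1+C\tau)\rho_n+C\tau\delta_n+C\tau^2 .
\]
Hence $\rho_n\le C(\tau t_n+\mu t_n^2)e^{Ct_n}$. Since $\|e^v_n\|_{\rm rms}\le\sqrt2\rho_n$, the proof is complete.
\end{proof}

For $t_n\le T$ and bounded $\gamma$, Theorem \ref{thm:upper} gives \eqref{new}. Under the condition in \eqref{old} it bounds the error of the position and of every direction by $Q\tau\ell_k/k^2$, so it contains the estimate of \cite{ZZZ}.

\section{Sharpness of the error estimate}\label{sec:lower}
To attain the bounds of Theorem \ref{thm:upper}, the matrix $K$ must be large on a fixed vector, and it must keep acting on that vector in nearly the same way over a time interval independent of $k$. We first construct such a rotation, and then couple it to the position.

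\subsection{A persistent fast rotation}
Let $m\ge3$ and $M=m^3$, and let $Z$ be the cyclic shift of $\R^M$, so that $Z\be_i=\be_{i+1}$ with indices modulo $M$. Put
\[
S=\sum_{\nu=1}^m\frac{\sin(\nu\pi/2)}\nu\,(Z^\nu+Z^{-\nu}),\qquad
J=\sum_{\nu=1}^m\frac{\sin(\nu\pi/2)}\nu\,(Z^\nu-Z^{-\nu}).
\]
These are circulant versions of the classical example of a bounded trigonometric polynomial with a large conjugate \cite{Zyg}. Define orthogonal matrices $U_j$ and skew-symmetric matrices $\bar K_j$ by
\[
U_0=I,\qquad U_{j+1}=\Psi(U_j,S),\qquad \bar K_j=U_j\Lambda(U_j^\top SU_j)U_j^\top .
\]

\begin{lemma}\label{lem:circ}
We have $\|S\|\le9$. If $\tau>0$, $n\ge1$ and $t_n\le1$, there is a unit vector $u\in\R^M$ such that
\begin{equation}\label{goodu}
\|Ju\|\ge\tfrac12\log m,\qquad \tau\sum_{j=0}^{n-1}\|(\bar K_j-J)u\|\le Ct_n .
\end{equation}
\end{lemma}
\begin{proof}
The eigenvalues of $Z$ are $e^{\mathrm i\theta}$ with $\theta\in(2\pi/M)\mathbb Z$. The corresponding eigenvalue of $S$ is
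\[
\sum_{\nu=1}^m\frac{\sin\nu(\pi/2+\theta)+\sin\nu(\pi/2-\theta)}\nu .
\]
We use the standard bound $|\sum_{\nu\le m}\nu^{-1}\sin\nu\varphi|\le1+\pi$. For $0<\varphi\le\pi$, the terms with $\nu\le1/\varphi$ contribute at most $1$, and by Abel summation the others contribute at most $\varphi/\sin(\varphi/2)\le\pi$. Hence $\|S\|\le9$.

For $\theta=\pi/2+\varphi$, the eigenvalue of $J$ is $2\mathrm i\sum_{\nu\le m,\ \nu\text{ odd}}\nu^{-1}\cos\nu\varphi$. If $|\varphi|\le1/m$, its modulus is at least $\frac12\log m$, since $\cos1>1/2$. At least $\lfloor m^2/\pi\rfloor\ge m^2/7$ values of $\theta$ lie in this range. So the real symmetric matrix $J^\top J$ has an orthonormal family $\mathcal U$ of at least $m^2/7$ real eigenvectors $u$ with $\|Ju\|\ge\frac12\log m$.

Next we show that $U_j$ almost commutes with $Z$. Setting the first row and column of $S$ to zero gives a matrix $S^0=0\oplus\hat S$ with $\|S-S^0\|_\Fr\le2\|S\|$. Since $Z^\top SZ=S$, the matrix $S^1=Z^\top S^0Z=\hat S\oplus0$ is at the same distance from $S$. Let $\hat U_j$ be the iterates of $\Psi(\cdot,\hat S)$ started from the identity. The iterates of $\Psi(\cdot,S^0)$ and $\Psi(\cdot,S^1)$ started from the identity are, respectively,
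\[
1\oplus\hat U_j\qquad\text{and}\qquad \hat U_j\oplus1=Z^\top(1\oplus\hat U_j)Z .
\]
By \eqref{stab}, both are within Frobenius distance $C$ of $U_j$ for $t_j\le1$. Therefore $\|U_jZ-ZU_j\|_\Fr\le C$. Telescoping gives $\|U_jZ^{\pm\nu}-Z^{\pm\nu}U_j\|_\Fr\le C\nu$, and hence
\begin{equation}\label{comm}
\|U_j^\top SU_j-S\|_\Fr+\|U_jJU_j^\top-J\|_\Fr\le Cm .
\end{equation}

For $1\le\nu\le m$, the matrix $Z^\nu$ has zero diagonal, and its strictly upper triangular part $N_\nu$ consists of $\nu$ ones. We have
\[
\Lambda(Z^\nu+Z^{-\nu})-(Z^\nu-Z^{-\nu})=2(N_\nu^\top-N_\nu),
\]
so $\|\Lambda(S)-J\|_\Fr\le C\sqrt m$. With \eqref{comm} and Lemma \ref{lem:tri}, this gives $\|\bar K_j-J\|_\Fr\le Cm$. Consequently
\[
\sum_{u\in\mathcal U}\ \sum_{j=0}^{n-1}\|(\bar K_j-J)u\|^2\le Cnm^2 .
\]
For some $u\in\mathcal U$ the inner sum is at most $Cn$, and the Cauchy--Schwarz inequality gives \eqref{goodu}.
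\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,s_*>0$ and $k_0$ with the following property. Let $L>0$, $\alpha=\beta>0$, $k\ge k_0$, $d\ge k+2$, $\tau>0$ and $n\ge2$, and suppose that $s_n\le s_*$. Then each of the inequalities
\[
\|e^x_n\|\ge c\big(hs_n+\mu s_n^2\big),\qquad \|e^v_n\|_{\max}\ge c\mu s_n
\]
holds for the scheme \eqref{scheme} with some quadratic polynomial $E$ satisfying Assumption A with constant $L$, and some orthonormal initial data. The energy may depend on all the given parameters.
\end{theorem}
\begin{proof}
We construct examples with $\alpha=\beta=1$ and $L=11$. The general case follows by rescaling the energy and the time. As $11$ is an absolute constant, it suffices to prove the bounds with $\tau$, $t_n$ and $\min\{1,\tau\ell_k\}$ in place of $h$, $s_n$ and $\mu$. Write $t=t_n$ and assume $t\le1/200$. The estimates in the proof of Theorem \ref{thm:upper} then hold with absolute constants. Throughout, $0\le j\le n$.

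\emph{Step 1: the energy.} Let $m\ge3$ be chosen later. Take $u$ from Lemma \ref{lem:circ} and put
\[
w=Ju,\qquad \lambda=\log m,\qquad \eta=1+t\lambda+\tau\lambda^2 .
\]
We work first in $\R^{M+2}$, with orthonormal basis $\be_0,\be_1,\dots,\be_M,z$, and extend $S$, $J$ and $\bar K_j$ by zero. Define
\[
H=S+uz^\top+zu^\top,\qquad E(x)=-\tfrac12x^\top Hx-z^\top x,\qquad F(x)=Hx+z .
\]
Assumption A holds with $L=11$. Let $x(0)=\be_0$ and $v_i(0)=\be_i$ for $1\le i\le M$. We consider two cases:
\[
\text{(I)}\quad k=M;\qquad\qquad \text{(II)}\quad k=M+1\ \text{ and }\ v_{M+1}(0)=z .
\]
In both cases $\ell_k\le C\lambda$. By \eqref{Dn} and \eqref{upx},
\begin{equation}\label{apriori}
D_j\le C\tau t\lambda,\qquad \|e^x_j\|\le C\tau t(1+t\lambda).
\end{equation}

\emph{Step 2: the error of the subspace.} Let $W_j^\circ$ consist of the first $M+1$ columns of $W_j$, and let $X_j,K_j$ be the matrices \eqref{XK} for $W_j^\circ$ and $A_j$. The frames $\bar W_j=[\be_0,U_j]$ satisfy $\bar W_0=W_0^\circ$ and $\bar W_{j+1}=\Psi(\bar W_j,S)$. Their matrices $K$, formed with $S$, are the $\bar K_j$.

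By \eqref{defA}, $A_j-S$ has bounded norm and rank at most $3$, so $\|A_j-S\|_\Fr\le C$. Now \eqref{stab} gives $\|W_j^\circ-\bar W_j\|_\Fr\le Ct$. Put $a_j=(W_j^\circ)^\top A_jW_j^\circ$ and $\bar a_j=\bar W_j^\top S\bar W_j$. Then $\|a_j-\bar a_j\|_\Fr\le C$, and Lemma \ref{lem:tri} gives $\|K_j\|\le C\lambda$ and
\begin{equation}\label{KK}
\|K_j-\bar K_j\|\le2\|W_j^\circ-\bar W_j\|\,\|\Lambda(a_j)\|+\|\Lambda(a_j-\bar a_j)\|_\Fr\le C(1+t\lambda).
\end{equation}

At time zero, $P_{M,0}=I-zz^\top$ and $A_0=H\pm z\be_0^\top$, with the upper sign in case (I). Hence $X_0=z(u\pm\be_0)^\top$. By \eqref{xstep} and Lemma \ref{lem:proj}, the position and the projectors change by $O(\tau)$ in each step, so $X_j=X_0+O(t)$. Since $\bar K_j$ is skew-symmetric and $\bar K_j\be_0=0$, \eqref{KK} yields
\[
X_jK_j=-z(\bar K_ju)^\top+O(1+t\lambda).
\]
The matrix $\Gamma$ of Lemma \ref{lem:proj} is therefore
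\[
\Gamma_j=\tau X_j-\tau^2X_jK_j+\tau^3X_jK_j^2(I+\tau K_j)^{-1}
=\tau X_j+\tau^2z(\bar K_ju)^\top+O(\tau^2\eta).
\]
Put $\Delta_j=P_{M,j}-P_M(t_j)$. We subtract \eqref{taylor} from the expansion in Lemma \ref{lem:proj}, and use $\|X_j-X_M(t_j)\|\le CD_j\le C\tau\eta$. This gives
\[
\Delta_{j+1}=\Delta_j+\tau^2\big(z(\bar K_ju)^\top+(\bar K_ju)z^\top\big)+O(\tau^2\eta).
\]
Summing and applying \eqref{goodu}, we obtain
\begin{equation}\label{Delta}
\Delta_j=\tau t_j\,(zw^\top+wz^\top)+O(\tau t\eta).
\end{equation}

In case (II) the frame spans the whole space, so $v_kv_k^\top=I-P_M$ for both the exact and the numerical solution. Since $w\perp z$ and $\|w\|\ge\lambda/2$,
\begin{equation}\label{lowv}
\|e^{v_k}_n\|\ge\|\Delta_n\|\ge\tau t\big(\tfrac12\lambda-C_1\eta\big)
\end{equation}
with an absolute constant $C_1$.

\emph{Step 3: the error of the position.} Consider case (I). Here $g=(I+xx^\top-2P_M)(Hx+z)$ is a polynomial in $x$ and $P_M$. The derivatives $x'$ and $P_M'$ are Lipschitz in time with an absolute constant, and hence so is $x''$. At time zero,
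\[
x'=z,\qquad (xx^\top)'z=\be_0,\qquad P_M'z=u+\be_0,\qquad Hx'=u .
\]
It follows that $x''(0)=\be_0-2(u+\be_0)-u=-\be_0-3u$. For $j<n$ we thus have
\begin{align*}
x(t_{j+1})&=x(t_j)+\tau g(t_j)-\tfrac12\tau^2(\be_0+3u)+O(\tau^2t),\\
x_{j+1}&=x_j+\tau g_j-\tfrac12\tau^2\be_0+O(\tau^2t).
\end{align*}
The second line follows from \eqref{xstep}, with $x_j=\be_0+O(t)$ and $g_j=z+O(t)$. Next, $F(x(t_j))=z+O(t)$, so \eqref{apriori} and \eqref{Delta} give
\[
g_j-g(t_j)=-2\Delta_jF(x(t_j))+O(\|e^x_j\|)=-2\tau t_jw+O(\tau t\eta).
\]
Subtracting the two expansions and summing over $j<n$, we find
\[
x_n-x(t_n)=\tfrac32\tau t\,u-\tau t(t-\tau)\,w+O(\tau t^2\eta).
\]
The vectors $u$ and $w=Ju$ are orthogonal because $J$ is skew-symmetric, and $t-\tau\ge t/2$ because $n\ge2$. Enlarging $C_1$ if necessary, we conclude that
\begin{equation}\label{lowx}
\|e^x_n\|\ge\tau t+\tau t^2\big(\tfrac16\lambda-C_1\eta\big).
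\end{equation}

\emph{Step 4: choice of $m$.} Fix an absolute constant $0<\varepsilon\le1/200$ with $3C_1\varepsilon\le1/12$. Given $k$ and $\tau$ as in the theorem, let
\[
m=\big\lfloor\min\{(k-1)^{1/3},\,e^{\varepsilon/\tau}\}\big\rfloor .
\]
Then $M+1\le k$ and $\tau\lambda\le\varepsilon$. If $k_0$ is large enough and $s_*$ is small enough, then also
\[
t\le\varepsilon,\qquad \lambda\ge1/\varepsilon,\qquad \tau\lambda\ge c\min\{1,\tau\ell_k\}.
\]
Hence $\eta=\lambda(\lambda^{-1}+t+\tau\lambda)\le3\varepsilon\lambda$, and $C_1\eta\le\lambda/12$. The estimates \eqref{lowx} and \eqref{lowv} now give the two required bounds, for the indices $M$ and $M+1$ respectively.

To reach the given $k$ and $d\ge k+2$, add coordinates on which $E$ does not depend, and use the new coordinate vectors as the remaining initial directions. These vectors are orthogonal to $x$ and $F(x)$ and lie in the kernel of $H$. They stay fixed under both \eqref{dyn} and \eqref{scheme}, and they do not affect the other columns. This completes the proof.
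\end{proof}

\begin{remark}
Fix $L$, $T$ and $\alpha=\beta$. For any small $\tau$, choose $k\ge k_0$ with $h\ell_k\ge1$. By Theorem \ref{thm:lower}, the worst-case error of the position on $[0,T]$ is then bounded below by a positive constant independent of $\tau$. So the scheme \eqref{scheme} does not converge uniformly in the index, at any rate.
\end{remark}

\section{Index-robust numerical analysis}\label{sec:robust}
The logarithm can be removed either by slowing down the dynamics or by changing the scheme. We first find how much slowing is needed, and then give schemes that need none.

\subsection{Admissible relaxation parameters}
Fix $L,T>0$ and let $\alpha=\beta=\beta_k>0$ depend on the index. Call the scheme \eqref{scheme} \emph{index-robust} in a given measure of the error if there are a constant $Q$ and thresholds $\tau_k>0$ such that this error is at most $Q\tau$ whenever $\tau\le\tau_k$ and $t_n\le T$. This is required for all $1\le k<d$, all energies satisfying Assumption A with constant $L$, and all orthonormal initial data.

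\begin{corollary}\label{cor}
The scheme \eqref{scheme} is index-robust
\begin{itemize}
\item[\rm(a)] in $\|e^x_n\|+\|e^v_n\|_A$ if and only if $\sup_k\beta_k^3\log(k+1)<\infty$;
\item[\rm(b)] in $\|e^x_n\|+\|e^v_n\|_{\max}$ if and only if $\sup_k\beta_k^2\log(k+1)<\infty$.
\end{itemize}
When the condition holds, the estimate is valid for every $\tau>0$.
\end{corollary}
\begin{proof}
Either condition implies that $\beta_k$ is bounded. We have $h=L\beta_k\tau$, $s_n\le LT\beta_k$ and $\mu\le h\ell_k$. Theorem \ref{thm:upper} then bounds the error by $Q(\beta_k^2+\beta_k^3\ell_k)\tau$ in (a), and by $Q\beta_k^2\ell_k\tau$ in (b), with $Q$ independent of $k$. This proves sufficiency.

Conversely, let $k\ge k_0$ and $\sigma_k=\min\{s_*,LT\beta_k\}$. Choose $\tau\le\tau_k$ so small that $h\ell_k\le1$ and $h\le\sigma_k/2$, and put $n=\lfloor\sigma_k/h\rfloor$. Then $n\ge2$, $t_n\le T$ and $\sigma_k/2\le s_n\le\sigma_k$. Theorem \ref{thm:lower} gives
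\[
Q\ge\tfrac14cL\beta_k\ell_k\sigma_k^2\quad\text{in (a)},\qquad
Q\ge\tfrac12cL\beta_k\ell_k\sigma_k\quad\text{in (b)}.
\]
Each inequality forces $\beta_k$ to be bounded. Then $\sigma_k/\beta_k$ is bounded below, and the stated conditions follow.
\end{proof}

Remark 1 of \cite{ZZZ} describes the condition $\alpha=\beta\le Q_0/k$ as necessary. Corollary \ref{cor} shows that it is a requirement of the proof given there, and that the estimate itself holds under a much weaker condition.

\subsection{Index-robust schemes of arbitrary order}
The rotation $K$ is produced by the Lagrange multiplier terms in \eqref{dyn}, which keep the frame orthonormal. We now leave that task entirely to the Gram--Schmidt process, in the spirit of the discrete QR method \cite{DRV}. For $Y\in\R^{d\times(k+1)}$ of full column rank, define
\[
x(Y)=\frac{Y\be_0}{\|Y\be_0\|},\qquad P(Y)=Y(Y^\top Y)^{-1}Y^\top,\qquad f(Y)=\mathcal A\big(x(Y),P(Y)\big)Y .
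\]
One evaluation of $f$ uses one force and $k$ Hessian--vector products, as does one evaluation of the right-hand side of \eqref{dyn}. Let $\Phi_\tau$ be one step of an explicit Runge--Kutta method of order $p$ for $Y'=f(Y)$. The scheme is
\begin{equation}\label{RK}
W_{n+1}=\qf\big(\Phi_\tau(W_n)\big),\qquad W_0=W(0).
\end{equation}
For Euler's method, \eqref{Aw} shows that \eqref{RK} consists of
\[
\tilde x_{n+1}=x_n+\tau\alpha(I-2V_nV_n^\top)F(x_n),\qquad \tilde v_{i,n+1}=v_{i,n}+\tau\beta H(x_n)v_{i,n},
\]
followed by the retraction, the transport and the orthonormalization. This is the scheme of \cite{YinHua}, as stated in \cite[(4.3)]{ZZZund}. Its first-order convergence for each fixed $k$, with $\alpha=\beta=1$, is \cite[Theorem 4.2]{ZZZund}. For other Runge--Kutta methods we need more smoothness.

\medskip\noindent\textbf{Assumption B.} $E$ is of class $C^{p+2}$ near $S^{d-1}$, and its derivatives of orders $1,\dots,p+2$ have norm at most $L_p$ on $S^{d-1}$ as multilinear forms.

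\begin{theorem}\label{thm:robust}
Suppose that Assumption A holds. Unless the method is Euler's, suppose also that Assumption B holds. Then there are $\tau_0,Q>0$ such that, for $\tau\le\tau_0$ and $t_n\le T$, the scheme \eqref{RK} is well defined and
\[
\|e^x_n\|+\|e^v_n\|_{\max}\le Q\tau^p .
\]
The constants $\tau_0$ and $Q$ depend only on $L$, $T$, an upper bound for $\alpha$ and $\beta$, the Runge--Kutta method and, where it is used, $L_p$. They do not depend on $k$ or $d$.
\end{theorem}
\begin{proof}
In this proof $Q$ denotes constants with the stated dependence.

Let $A(t)$ be as in \eqref{dynW}, and let $Y(t)$ solve the linear equation $Y'=A(t)Y$ with $Y(0)=W(0)$. Since $\|A(t)\|\le2\gamma$, the singular values of $Y(t)$ lie in $[\sigma,1/\sigma]$ for $t\le T$, where $\sigma=e^{-2\gamma T}$. By Lemma \ref{lem:qr}, $U=\qf(Y)$ satisfies $U'=G(U,A(t))$, so $\qf(Y(t))=W(t)$ by uniqueness. In particular $x(Y(t))=x(t)$ and $P(Y(t))=P_k(t)$, and therefore $Y'=f(Y)$.

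We equip $\R^{d\times(k+1)}$ with the spectral norm. On the ball of radius $\sigma/2$ about any $Y(t)$, $t\le T$, we have
\[
\|Y\|\le2/\sigma,\qquad \|Y\be_0\|\ge\sigma/2,\qquad \|(Y^\top Y)^{-1}\|\le4/\sigma^2 .
\]
The map $f$ is built from sums, products, transposes, the inverse of $Y^\top Y$, the normalization of $Y\be_0$, and the maps $F$ and $H$ evaluated on the sphere. The spectral norm is submultiplicative and invariant under transposition. Hence $f$ is bounded and Lipschitz on these balls, with constants $Q$. Under Assumption B, the product and chain rules likewise bound its derivatives of orders up to $p$ by $Q$, as multilinear maps.

Choose $\tau_0$ so small that, for $\tau\le\tau_0$, all stages of a step starting within distance $\sigma/4$ of $Y(t)$ stay within distance $\sigma/2$ of $Y(t)$. On the smaller ball, $\Phi_\tau$ is then Lipschitz with constant $1+Q\tau$. Moreover, for $t+\tau\le T$,
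\begin{equation}\label{local}
\|Y(t+\tau)-\Phi_\tau(Y(t))\|\le Q\tau^{p+1}.
\end{equation}
For Euler's method this follows because $Y'$ is Lipschitz. In general, write $\Phi_\tau(Y(t))=Y(t)+\tau\sum_jb_j\kappa_j(\tau)$, with weights $b_j$ and stage slopes $\kappa_j$. By the definition of order $p$, the Taylor polynomials of degree $p$ in $\tau$ of the two terms in \eqref{local} agree. The remainder is at most
\[
\tau^{p+1}\Big(\frac{\sup\|Y^{(p+1)}\|}{(p+1)!}+\sum_j|b_j|\frac{\sup\|\kappa_j^{(p)}\|}{p!}\Big)
\]
in any norm (cf.\ \cite[Section II.3]{HNW}). By the chain rule, these derivatives are bounded in terms of the derivatives of $f$ up to order $p$. This proves \eqref{local}.

Define $Y_0=W(0)$ and $Y_{n+1}=\Phi_\tau(Y_n)$, without any orthonormalization. After decreasing $\tau_0$, induction on $n$ with \eqref{local} gives
\begin{equation}\label{Yerr}
\|Y(t_n)-Y_n\|\le Q\tau^p\le\sigma/4\qquad\text{for }t_n\le T .
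\end{equation}
If $R$ is upper triangular with positive diagonal, then $x(YR)=x(Y)$ and $P(YR)=P(Y)$, so $f(YR)=f(Y)R$. The stages of a step from $YR$ are therefore those from $Y$ multiplied by $R$, and $\Phi_\tau(YR)=\Phi_\tau(Y)R$. Also $\qf(YR)=\qf(Y)$. By induction, \eqref{RK} is well defined and $W_n=\qf(Y_n)$.

Finally, all singular values on the segment from $Y_n$ to $Y(t_n)$ are at least $3\sigma/4$. The column bound of Lemma \ref{lem:qr} and \eqref{Yerr} show that every column of $W(t_n)-W_n=\qf(Y(t_n))-\qf(Y_n)$ has norm at most $Q\tau^p$. This is the claim.
\end{proof}

\begin{remark}
The two first-order schemes can be compared through Lemma \ref{lem:proj}. For \eqref{RK} with Euler's method, the same computation gives $\Gamma=\tau X(I+\tau PAP)^{-1}$ for small $\tau$. The matrix $K$, whose norm can be of order $\log k$, is replaced by $PAP$, whose norm is at most $2\gamma$.
\end{remark}

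\section{Concluding remarks}\label{sec:end}
For fixed equal relaxation parameters, large $k$ and small $\tau$, the worst-case finite-time error of the explicit scheme of \cite{ZZZ} is of exact order $\min\{1,\tau\log k\}$. This determines which equal relaxation parameters make that scheme index-robust. The logarithm is caused by discretizing the multiplier terms. The schemes \eqref{RK} approximate the same dynamics, and for sufficiently smooth energies they do so to any prescribed order, uniformly in the index and the dimension.

Our constants grow with $T$ and with the bounds on the derivatives of the energy. The estimates therefore do not give uniformity for spatial discretizations whose Hessians become unbounded under mesh refinement. The lower bounds are worst-case statements about trajectories over a short time. They do not address the convergence of the iterates to a saddle point, and we have proved them only for $\alpha=\beta$. It would be interesting to know the sharp dependence on the index for the semi-implicit scheme of \cite{ZZZsemi} and for more general constraints.

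\end{document}
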